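# Tight Exponential Bounds for Fictitious Play in Low-Rank Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play converges in potential games, but Panageas, Patris, Skoulakis and Cevher showed that it can need factorially many rounds. Their payoff matrix has full rank, and we ask how much of that rank is necessary. Let $T_r(\epsilon)$ be the worst-case number of rounds needed to reach an $\epsilon$-Nash equilibrium in a two-player identical payoff game of rank at most $r$, with bounded payoffs and any number of actions. We determine $\ln T_r(\epsilon)$ up to constant factors for every $r$. Its order is $\ln(1/\epsilon)$ in rank one, $1/\sqrt\epsilon$ in rank two, $1/(\epsilon\ln^2(1/\epsilon))$ in rank three, and $1/\epsilon$ in every rank from four on. Thus exponential slowness begins at rank two, and rank four is the first rank as hard as the general case. The lower bounds hold for every tie-breaking rule. Both directions of the proof reduce to one packing problem in dimension $r-1$, which is critical in the plane.

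## 1 Introduction

In fictitious play, introduced by Brown [5], each player repeatedly best responds to the average of the opponent's past actions. These averages approach the set of Nash equilibria (NE) in zero-sum games [14] and in potential games [12]. In the second class the approach can be very slow.

**Informal Theorem** [13]. *There is an $n\times n$ identical payoff game in which fictitious play needs $\Omega\big(4^n((n/2-2)!)^4\big)$ rounds to reach an NE of inverse polynomial accuracy.*

The nonzero payoffs of that game lie on a spiral, which the players must follow one entry at a time. Viewed as a bipartite graph on rows and columns, the spiral is a path through all $2n$ vertices. It has a unique perfect matching, so the matrix has rank $n$.

Many large games have much lower rank. If each action is described by $r$ features and the payoff is bilinear in them, then the rank is at most $r$. Each player's belief is then summarized by $r$ numbers, however many actions there are. One might expect so small a state space to leave no room for a long detour.

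> *Q: How does the convergence time of fictitious play in potential games depend on the rank of the payoff matrix?*

**Our contributions.** We answer this question for every rank, with matching upper and lower bounds.

**Theorem 1.1** (Main result, formally stated in Theorem 3.1). *Let $T_r(\epsilon)$ be the worst-case number of rounds that fictitious play needs to reach an $\epsilon$-NE in two-player identical payoff games of rank at most $r$ with payoffs in $[-1,1]$. As $\epsilon\to0$,*

$$
\ln T_r(\epsilon)=
\begin{cases}
\Theta\big(\ln(1/\epsilon)\big), & r=1,\\[2pt]
\Theta\big(1/\sqrt{\epsilon}\big), & r=2,\\[2pt]
\Theta\big(1/(\epsilon\ln^2(1/\epsilon))\big), & r=3,\\[2pt]
\Theta\big(1/\epsilon\big), & 4\le r\le\infty .
\end{cases}
$$

**Remark 1.2.** Measured in the number of actions, rank two already gives a larger lower bound than the spiral. We construct $n\times n$ games of rank two in which fictitious play needs more than $n^{2n-3}$ rounds to reach accuracy $\Theta(n^{-5})$. With payoffs rescaled to $[0,1]$, the proof in [13] applies at accuracy of order $n^{-7}$. The game of [13] has a unique NE, whereas we only claim a unique pure NE.

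**Related work.** The closest work is [13], and we borrow its mechanism of forcing the players to take turns along a path of increasing payoffs. Anagnostides, Panageas, Patris and Sandholm [2] identified this path as a snake, that is, an induced path. They extended the lower bound to follow the regularized leader, and proved a lower bound for fictitious play that is doubly exponential in the number of players. Earlier, Brandt, Fischer and Harrenstein [4] showed that the time until an equilibrium action is played can be exponential in the size of the game's representation.

On the positive side, the argument of Monderer and Shapley [12] yields the bound $e^{O(1/\epsilon)}$ for all ranks. We are not aware of an earlier improvement under a rank assumption. Swenson and Kar [15] give asymptotic rates in continuous time for almost all potential games, with constants that depend on the game. Lower bounds for zero-sum games appear in [6, 16, 1]. For the use of low rank in computing equilibria, see [9].

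The geometry behind our bounds is that of Sard's theorem. Whitney [17] constructed a function that is not constant on an arc of critical points, and our hard games follow a discrete arc of this kind. Yomdin [18] bounded the size of the set of near-critical values of a smooth map, and Bates [3] proved Sard's theorem at borderline smoothness. The nearest geometric precedent is due to Kuiper [8]. He showed that the lengths of the double normals of a convex body form a null set in dimension at most three, but can fill an interval in dimension four. Our thresholds are a quantitative counterpart for games. The proofs do not invoke these theorems.

**Technical overview.** Call a sequence of points $\zeta_1,\dots,\zeta_N$ *spread* if $|\zeta_i-\zeta_j|^2\ge|i-j|$ for all $i,j$. For $r\ge2$, we show that $\ln T_r(\epsilon)$ has the order of the greatest length of a spread sequence in a ball of radius $\epsilon^{-1/2}$ in $\mathbb R^{r-1}$.

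For the lower bound, we take a lattice path that is spread up to a constant factor, place it on a sphere in $\mathbb R^r$, and give its points alternately to the two players. The separation of the points rules out shortcuts, and each step along the path at least doubles the elapsed time. For the upper bound, we charge the logarithm of the running time to the distinct payoffs of approximate equilibria. From equilibria with distinct payoffs we then extract spread sequences. The factor $\ln^2(1/\epsilon)$ comes from applying the planar isoperimetric inequality at every scale.

## 2 Preliminaries

### 2.1 Notation and Definitions

**Notation.** We write $\Delta_n$ for the probability simplex, $e_i$ for the standard basis vectors, and $|\cdot|$ for the Euclidean norm. All constants in $O,\Omega,\Theta$ are absolute. For $R\ge1$, put

$$
F_1(R)=R,\qquad F_2(R)=\frac{R^2}{(1+\ln R)^2},\qquad F_3(R)=R^2 .
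$$

Each $F_h$ is nondecreasing, and $F_h(cR)\le c^2F_h(R)$ for $c\ge1$. Moreover,

$$
F_h(\theta R)\le 2\theta F_h(R)\qquad\text{for }1/R\le\theta\le1. \tag{1}
$$

For $h=2$, this follows from $1+\ln R\le(1+\ln\theta R)(1+\ln\frac1\theta)$ and $\theta(1+\ln\frac1\theta)^2\le4/e$.

**Identical payoff games.** An identical payoff game is a matrix $A\in[-1,1]^{n\times m}$. At the profile $(x,y)\in\Delta_n\times\Delta_m$, both players receive $x^\top Ay$. The *rank* of the game is the rank of $A$.

**Definition 2.1** ($\epsilon$-Nash equilibrium). The *gap* of a profile is the largest gain available from a unilateral deviation:

$$
\operatorname{gap}(x,y)=\max\Big\{\max_i[Ay]_i,\ \max_j[A^\top x]_j\Big\}-x^\top Ay .
$$

The profile is an $\epsilon$-NE if its gap is at most $\epsilon$.

**Potential games.** A two-player game has potential matrix $A$ if every unilateral deviation changes the deviator's payoff by exactly the change in $x^\top Ay$. Such a game has the same best responses and the same $\epsilon$-NE as the identical payoff game $A$. Our results therefore apply to two-player potential games, with the rank taken to be that of the potential matrix.

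### 2.2 Fictitious Play

**Definition 2.2** (Fictitious play). Given pure profiles $(i^{(t)},j^{(t)})_{t\ge1}$, the *empirical strategies* are

$$
\hat x^{(t)}=\frac1t\sum_{s\le t}e_{i^{(s)}},\qquad \hat y^{(t)}=\frac1t\sum_{s\le t}e_{j^{(s)}} .
$$

The profiles form a *fictitious play sequence* if, for every $t\ge1$,

$$
i^{(t+1)}\in\arg\max_i\,[A\hat y^{(t)}]_i,\qquad j^{(t+1)}\in\arg\max_j\,[A^\top\hat x^{(t)}]_j .
$$

We abbreviate $g_t=\operatorname{gap}(\hat x^{(t)},\hat y^{(t)})$ and $\Phi_t=(\hat x^{(t)})^\top A\hat y^{(t)}$.

**Definition 2.3** (Worst-case time). $T_r(\epsilon)$ is the supremum of $\min\{t:g_t\le\epsilon\}$ over all identical payoff games of rank at most $r$, of any size, and all their fictitious play sequences. The value $r=\infty$ imposes no restriction on the rank.

The following estimate is the basic step of [12].

**Lemma 2.4.** *If $tg_t\ge4$, then $\Phi_{t+1}-\Phi_t\ge g_t/(8t)$.*

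*Proof.* Against the empirical profile, both best responses earn at least $\Phi_t$, and one of them earns $\Phi_t+g_t$. Expanding the bilinear form gives

$$
(t+1)^2\Phi_{t+1}\ge t^2\Phi_t+t(2\Phi_t+g_t)+A_{i^{(t+1)}j^{(t+1)}}\ge(t+1)^2\Phi_t+tg_t-2 .
$$

Now use $tg_t-2\ge tg_t/2$ and $(t+1)^2\le4t^2$. ∎

## 3 Main Result

Section 3.1 constructs the hard games. Sections 3.2 and 3.3 deduce the lower and upper bounds from two key lemmas, which are proved in Sections 3.4 and 3.5. Two purely geometric lemmas are proved in the appendices.

**Theorem 3.1.**

1. *For all sufficiently small $\epsilon$, we have $\ln T_1(\epsilon)=\Theta(\ln(1/\epsilon))$ and*
$$
\ln T_r(\epsilon)=\Theta\big(F_h(\epsilon^{-1/2})\big)\qquad\text{for }2\le r\le\infty,\quad h=\min\{r-1,3\}.
$$
2. *For $r\ge2$, the lower bound is attained by an $n\times n$ game with $n=\Theta(F_h(\epsilon^{-1/2}))$, payoffs in $(0,1]$ and a unique pure NE. It holds for every tie-breaking rule, both from a specified initial profile and for the expected number of rounds from a uniformly random one.*
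3. *There is $c>0$ such that, for every $n\ge2$, some $n\times n$ game of rank at most two with payoffs in $(0,1]$ has the following property. From a specified initial profile, every fictitious play sequence satisfies $g_t\ge cn^{-5}$ for all $t\le n^{2n-3}$.*

### 3.1 Construction and Analysis of the Payoff Matrix

Let $N=2n-1\ge3$. Label the rows $0,2,\dots,N-1$ and the columns $1,3,\dots,N$. For labels $j,l$ of opposite parity, let $a_{jl}=a_{lj}$ be the payoff of the profile $\{j,l\}$. For $l\le N-1$, define the *loss* of $j$ against $l$ as

$$
b_{jl}=a_{l+1,l}-a_{jl}.
$$

In particular $b_{l+1,l}=0$.

**Definition 3.2** (Staircase). Let $\gamma>0$, $M\ge2$ and $C\ge1$. The game is a *$(\gamma,M,C)$-staircase* if

- $b_{l-1,l}=\gamma$ for $1\le l\le N-1$, and
- $M\gamma\le b_{jl}\le CM\gamma\,(j-l)^2$ whenever $l\le N-1$ and $|j-l|\ge3$ is odd.

**Observation 3.3** (Unique pure NE). In a staircase, the only best response to $l\le N-1$ is $l+1$. Hence no pure profile other than $\{N-1,N\}$ is an NE. That profile is an NE, because a maximal entry of the matrix always is.

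In the spiral of [13], the entries off the path are zero. In a staircase they only need to be slightly below the entries on the path. This freedom lets us choose them as inner products in low dimension.

**Definition 3.4** (Snake). Let $K\ge1$. A *$K$-snake* of length $N$ and radius $R$ is a sequence $z_0=0,z_1,\dots,z_N\in\mathbb Z^h$ with all $|z_i|\le R$, such that

- **(S1)** $|z_{i+1}-z_i|=1$ for all $i$;
- **(S2)** $|z_i-z_j|^2\ge2$ whenever $|i-j|\ge2$;
- **(S3)** $|z_i-z_j|^2\ge|i-j|/K$ for all $i,j$.

**Lemma 3.5** (Long snakes). *There is an absolute constant $K$ such that, for $h\in\{1,2,3\}$ and all large $R$, the lattice $\mathbb Z^h$ contains a $K$-snake of radius $R$ and odd length $\Theta(F_h(R))$.*

For $h=1$ the snake is a straight line. For $h=2,3$ it is a Hilbert curve with gaps inserted at every scale. The proof is in Appendix A, and we fix this $K$ from now on.

**Lemma 3.6** (From snakes to games). *There is an absolute constant $\kappa\in(0,1)$ with the following property. Suppose $\mathbb Z^h$ contains a $K$-snake of radius $R$ and length $N=2n-1\ge3$, and let $M\ge2$. Then there is an $n\times n$ game of rank at most $h+1$, with payoffs in $(0,1]$, that is a $(\gamma,M,1/\kappa)$-staircase for $\gamma=\kappa^2/(MR^2)$.*

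*Proof.* We take $\kappa$ sufficiently small throughout. Put $\delta=\sqrt\kappa/R$, so that $M\gamma=\kappa\delta^2$. Define

$$
w_i=\delta z_i,\qquad \omega_i=\frac{(1,w_i)}{\sqrt{1+|w_i|^2}}\in\mathbb R^{h+1},\qquad D_{jl}=|z_j-z_l|^2 .
$$

Since $|w_i|^2\le\kappa$, all the inner products $\langle\omega_j,\omega_l\rangle$ are positive. They satisfy

$$
1-\langle\omega_j,\omega_l\rangle^2=\frac{|w_j-w_l|^2+\big(|w_j|^2|w_l|^2-\langle w_j,w_l\rangle^2\big)}{(1+|w_j|^2)(1+|w_l|^2)} .
$$

The bracketed term in the numerator is the Gram determinant of $w_j$ and $w_l-w_j$. It therefore lies between $0$ and $\kappa|w_j-w_l|^2$. As $|w_j-w_l|^2=\delta^2D_{jl}\le4\kappa$, we obtain

$$
\ln\langle\omega_j,\omega_l\rangle=-\tfrac12\delta^2D_{jl}\,(1+O(\kappa)). \tag{2}
$$

Let $\phi_l=\frac12+l\gamma$. By (S3) we have $N\le KR^2$, so $\phi_l\in[\frac12,1]$ for $0\le l\le N$. Define positive weights and payoffs by

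$$
\rho_0=1,\qquad \rho_{l+1}=\frac{\phi_l}{\rho_l\langle\omega_l,\omega_{l+1}\rangle},\qquad a_{jl}=\langle\rho_j\omega_j,\rho_l\omega_l\rangle .
$$

This matrix has positive entries and rank at most $h+1$. By construction $a_{l+1,l}=\phi_l$, so $b_{l-1,l}=\phi_l-\phi_{l-1}=\gamma$.

It remains to estimate the other losses. For $1\le l\le N-1$, (2) and (S1) give

$$
\ln\frac{\rho_{l+1}}{\rho_{l-1}}=\ln\frac{\phi_l}{\phi_{l-1}}+\ln\frac{\langle\omega_{l-1},\omega_l\rangle}{\langle\omega_l,\omega_{l+1}\rangle}=O(\gamma)+O(\kappa\delta^2)=O(\kappa\delta^2).
$$

Let $l\le N-1$, and let $|j-l|\ge3$ be odd. Telescoping from $l+1$ to $j$ and using (S3), we get

$$
\ln(\rho_j/\rho_{l+1})=O(\kappa\delta^2|j-l|)=O(\kappa\delta^2D_{jl}).
$$

Together with (2), this yields

$$
\ln\frac{\phi_l}{a_{jl}}=\tfrac12\delta^2(D_{jl}-1)+O(\kappa\delta^2D_{jl}).
$$

By (S2), $D_{jl}\ge2$. So for small $\kappa$, the right side lies in $[\delta^2D_{jl}/5,\ \delta^2D_{jl}]\subset[0,1]$. We have $u/2\le1-e^{-u}\le u$ on $[0,1]$, and $D_{jl}\le(j-l)^2$ by (S1). Therefore

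$$
\delta^2/10\le b_{jl}\le\delta^2(j-l)^2 .
$$

Since $\delta^2=M\gamma/\kappa$, this gives the second staircase condition once $\kappa\le1/10$. Finally, every entry can be written as $a_{jl}$ with $l<j$, and then $a_{jl}\le\phi_l\le1$. ∎

### 3.2 Lower Bound for Fictitious Play

**Lemma 3.7** (Slow ascent). *In a $(\gamma,M,C)$-staircase, every fictitious play sequence that starts at $\{0,1\}$ satisfies*

$$
g_t\ge\frac{\gamma}{(74CM)^2}\qquad\text{for all }t\le M^{N-2}.
$$

*Proof of the lower bounds in Theorem 3.1.* Put $c_0=\kappa^4/74^2$. By Lemmas 3.6 and 3.7, a $K$-snake in $\mathbb Z^h$ of radius $R$ and odd length $N\ge3$ gives a game of rank at most $h+1$ in which, starting from $\{0,1\}$,

$$
g_t\ge\frac{c_0}{M^3R^2}\qquad\text{for all }t\le M^{N-2}. \tag{3}
$$

Take $M=2$, $R=\sqrt{c_0/(16\epsilon)}$, and the snake of Lemma 3.5. Then $N=\Theta(F_h(\epsilon^{-1/2}))$, and $g_t\ge2\epsilon$ during the first $2^{N-2}$ rounds. A uniformly random initial profile equals $\{0,1\}$ with probability $n^{-2}$, so the expected time is at least $2^{N-2}/n^2=e^{\Omega(N)}$. With Observation 3.3, this proves the lower bounds for $r\ge2$ in the form stated in part 2.

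For part 3, apply (3) to the snake $z_i=i$ in $\mathbb Z$, with $N=2n-1$, $R=2n$ and $M=n$.

For $r=1$, take $A=\begin{pmatrix}0&0\\1&1\end{pmatrix}$ and start in the first row. Then $g_t=1/t$, so $T_1(\epsilon)\ge1/\epsilon$. ∎

### 3.3 Upper Bound for Fictitious Play

By Lemma 2.4, the payoff $\Phi_t$ can rise slowly only when the empirical profile is an approximate equilibrium. We therefore count the payoffs that approximate equilibria can have.

**Definition 3.8** (Equilibrium levels). An *$\eta$-level* of $A$ is an interval $[k\eta,(k+1)\eta)$, with $k\in\mathbb Z$, that contains the payoff of some $\eta$-NE, pure or mixed. Let $\nu_A(\eta)$ be the number of $\eta$-levels.

**Lemma 3.9** (Few levels). *Let $A$ have rank at most $r$, and let $0<\eta\le1$. If $r=1$, then $\nu_A(\eta)=O(1)$. If $r\ge2$, then $\nu_A(\eta)=O(F_h(\eta^{-1/2}))$, where $h=\min\{r-1,3\}$.*

*Proof of the upper bounds in Theorem 3.1.* Put $t_*=\lceil4/\epsilon\rceil$. Suppose that $T\ge t_*$ and that $g_t>\epsilon$ for all $t\le T$. Lemma 2.4 then applies at every $t\in[t_*,T]$, so $\Phi_t$ increases on this range.

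Sort these rounds into classes in two steps. First sort by the number $\eta\in\{2,1,\frac12,\dots\}$ for which $g_t\in(\eta/2,\eta]$. Only values $\eta>\epsilon$ occur. Then sort by the $\eta$-level that contains $\Phi_t$.

Each round $t$ in a class raises the payoff by at least $\eta/(16t)$. The rounds of the class other than the last one raise it by less than $\eta$ in total. Hence $\sum1/t\le17$ over each class, and

$$
\ln\frac{T}{t_*}\le\sum_{t=t_*}^T\frac1t\le17\sum_{\eta\in\{2,1,1/2,\dots\},\ \eta>\epsilon}\nu_A(\eta). \tag{4}
$$

The term with $\eta=2$ is $O(1)$. For $r=1$, Lemma 3.9 bounds the right side by $O(\ln(1/\epsilon))$. For $r\ge2$, Lemma 3.9 and (1) give

$$
\nu_A(\eta)=O\big(\sqrt{\epsilon/\eta}\;F_h(\epsilon^{-1/2})\big),
$$

and these terms sum to $O(F_h(\epsilon^{-1/2}))$. In both cases the bound absorbs $\ln t_*$. ∎

### 3.4 Strategy Switches and Proof of Lemma 3.7

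Let $L_j^{(t)}$ be the sum of the losses of action $j$ against the opponent's first $t$ actions. The cumulative payoff of $j$ equals $-L_j^{(t)}$ plus a term that is the same for all actions of that player. So in round $t+1$, each player chooses an action of least cumulative loss. This also holds for $t=0$, when all cumulative losses vanish.

**Proposition 3.10** (Order of the switches). *There are rounds $0=t_{-1}<t_0<\dots<t_{N-2}$, with $t_0=1$, such that for $0\le k\le N-2$ the profile is $\{k,k+1\}$ in rounds $t_{k-1}+1,\dots,t_k$ and is $\{k+1,k+2\}$ in round $t_k+1$.*

*Proof.* Suppose that $\{k,k+1\}$ is played in round $t_{k-1}+1$, where $k\le N-2$. Both actions then have least loss at time $t_{k-1}$. Each round with this profile has the following effect.

- For the owner of $k+1$, it adds $0$ to $L_{k+1}$ and at least $\gamma$ to every other loss.
- For the owner of $k$, it adds $\gamma$ to $L_k$, adds $0$ to $L_{k+2}$, and adds at least $2\gamma$ to every other loss.

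After each such round, the owner of $k+1$ must repeat it, and the owner of $k$ must choose $k$ or $k+2$. The latter choice is forced as soon as $L_k>L_{k+2}$, which happens after finitely many rounds. For $k=0$ it happens after one round. The argument does not depend on how ties are broken. ∎

**Proposition 3.11** (Times of the switches). *For $1\le k\le N-2$,*

$$
Mt_{k-1}\le t_k\le37CM\,t_{k-1}.
$$

*Proof.* In each round up to $t_k$, a player uses an action of least cumulative loss, and that loss grows by at most $\gamma$. So each player's least cumulative loss at time $t_k$ is at most $\gamma t_k$. Action $k+2$ is chosen next, which gives $L_{k+2}^{(t_k)}\le\gamma t_k$.

In the first $t_{k-1}$ rounds, action $k+2$ faced only actions $l\le k-1$. Hence $L_{k+2}^{(t_k)}\ge M\gamma t_{k-1}$. This proves the first inequality for every $k$.

For the second inequality, note that action $k$ is chosen in round $t_k$, and that an action $l\le k-1$ is played at most $t_l$ times. Therefore

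$$
\gamma(t_k-t_{k-1}-1)\le L_k^{(t_k-1)}\le L_{k+2}^{(t_k-1)}\le CM\gamma\sum_{l=0}^{k-1}t_l\,(k+2-l)^2 .
$$

By the first inequality, the last sum is at most $t_{k-1}\sum_{q\ge0}2^{-q}(q+3)^2=36\,t_{k-1}$. The claim follows because $t_{k-1}+1\le CMt_{k-1}$. ∎

*Proof of Lemma 3.7.* By Proposition 3.11, $t_{N-2}\ge M^{N-2}$. It therefore suffices to bound $g_t$ for $t\le t_{N-2}$.

For $t\le t_1$, the column player has used only action $1$, and the row player has used action $0$ once. Moving that weight to action $2$ gains $\gamma/t\ge\gamma/(37CM)$.

Now let $t_{k-1}\le t\le t_k$ with $2\le k\le N-2$. The difference $L_{k-2}-L_k$ is nonnegative at time $t_{k-2}$, since $k$ is chosen in the next round. From then until round $t$, the opponent plays $k-1$ or $k+1$. Each such round increases the difference by at least $\gamma$, so

$$
L^{(t)}_{k-2}-L^{(t)}_k\ge\gamma(t-t_{k-2})\ge\gamma t/2 .
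$$

The empirical weight of action $k-2$ is at least

$$
\frac{t_{k-2}-t_{k-3}}{t}\ge\frac{t_{k-2}}{2t_k}\ge\frac1{2(37CM)^2}.
$$

Moving this weight to action $k$ gains at least $\gamma/(74CM)^2$. ∎

### 3.5 Equilibrium Payoffs and Proof of Lemma 3.9

Recall that a sequence is *spread* if $|\zeta_i-\zeta_j|^2\ge|i-j|$ for all $i,j$. The following converse to Lemma 3.5 is proved in Appendix B.

**Lemma 3.12** (Packing). *For $h\in\{1,2\}$ and $R\ge1$, a spread sequence in a ball of radius $R$ in $\mathbb R^h$ has $O(F_h(R))$ terms.*

For $r\ge4$, Lemma 3.9 only asserts $\nu_A(\eta)=O(1/\eta)$, which holds because payoffs lie in $[-1,1]$. So assume $r\le3$ and $A\ne0$.

Among all bases of the row space that consist of rows of $A$, choose one of maximal volume. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. Padding with zeros if necessary, we obtain

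$$
A_{ij}=\langle u_i,v_j\rangle\qquad\text{with }u_i,v_j\in[-1,1]^r .
$$

We represent a profile $(x,y)$ by the vectors $p=\sum_ix_iu_i$ and $q=\sum_jy_jv_j$. Its payoff is $\Phi=\langle p,q\rangle$. If it is an $\eta$-NE and $(p',q')$ represents any other profile, then

$$
\langle p',q\rangle\le\Phi+\eta,\qquad\langle p,q'\rangle\le\Phi+\eta. \tag{5}
$$

We will locate a profile by the sum $p+q$. This is Minty's parametrization of monotone sets [11], which McCann, Pass and Warren [10] use in a similar way for optimal transport. To save one dimension, we extend this point to a segment. If $\Phi\ne0$ has sign $\sigma$, define

$$
I(p,q)=\big\{(1+s)p+(1+\sigma s)q:\ |s|\le\tfrac12\big\}\subset\mathbb R^r .
$$

**Proposition 3.13** (Separated segments). *Let $(p,q)$ and $(p',q')$ represent $\eta$-NE whose payoffs $\Phi\le\Phi'$ are nonzero and have the same sign. Then*

$$
\operatorname{dist}\big(I(p,q),I(p',q')\big)^2\ge\Phi'-\Phi-18\eta .
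$$

*Proof.* Take points $\lambda p+\mu q$ and $\lambda'p'+\mu'q'$ of the two segments, with parameters $s$ and $s'$. All four coefficients lie in $[\frac12,\frac32]$. By the inequality $|\xi+\xi'|^2\ge4\langle\xi,\xi'\rangle$ and (5),

$$
\begin{aligned}
\tfrac14\big|\lambda'p'+\mu'q'-\lambda p-\mu q\big|^2
&\ge\langle\lambda'p'-\lambda p,\ \mu'q'-\mu q\rangle\\
&\ge\lambda'\mu'\Phi'+\lambda\mu\Phi-(\lambda'\mu+\lambda\mu')(\Phi+\eta)\\
&=\lambda'\mu'(\Phi'-\Phi)+(\lambda'-\lambda)(\mu'-\mu)\Phi-(\lambda'\mu+\lambda\mu')\eta .
\end{aligned}
$$

The middle term equals $(s'-s)^2|\Phi|$, which is nonnegative. The claim follows from $\lambda'\mu'\ge\frac14$ and $\lambda'\mu+\lambda\mu'\le\frac92$. ∎

*Proof of Lemma 3.9.* Choose one $\eta$-NE for each $\eta$-level other than $[-\eta,0)$ and $[0,\eta)$. All chosen equilibria have $|\Phi|\ge\eta$. It suffices to count them.

**Case 1: $r=1$.** Here $p$ and $q$ are nonzero numbers. Split the chosen equilibria into four families according to the signs of $p$ and $q$. Take two members of one family, with payoffs $\Phi\le\Phi'$. The numbers $p'q$ and $pq'$ have the sign of $\Phi$, are at most $\Phi+\eta$, and have product $\Phi\Phi'$.

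If $\Phi\ge\eta$, it follows that $\Phi\Phi'\le(\Phi+\eta)^2$. If $\Phi\le-\eta$, it follows that $\Phi\Phi'\ge(\Phi+\eta)^2$. In both cases, dividing by $\Phi$ gives

$$
\Phi'\le\Phi+2\eta+\eta^2/\Phi\le\Phi+3\eta .
$$

So each family has at most four members.

**Case 2: $r\in\{2,3\}$.** Split the chosen equilibria into $40$ families, according to the sign $\sigma$ of the payoff and the index of the level modulo $20$. List any subset of one family in increasing order of payoff. The $i$-th and $j$-th payoffs differ by at least $19\eta|i-j|$. By Proposition 3.13, the corresponding segments satisfy

$$
\operatorname{dist}(I_i,I_j)^2\ge\eta\,|i-j| . \tag{6}
$$

For a member $(p,q)$ of the family, put $\ell=(|p|^2+|q|^2)^{1/2}$. Since $\ell^2\ge2|\Phi|$, we have $\sqrt\eta\le\ell\le4$. Its segment lies in the ball of radius $3\ell$ about the origin. The segment has length $|p+\sigma q|$, which is at least $\ell$ because $\sigma\langle p,q\rangle\ge0$.

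Fix $\beta\in\{4,2,1,\frac12,\dots\}$ with $\beta\ge\sqrt\eta$, and consider the members with $\ell\in(\beta/2,\beta]$. Each of their segments has a coordinate projection of length greater than $\beta/4$. It therefore meets one of the at most $75$ hyperplanes

$$
\{\xi\in\mathbb R^r:\xi_a=b\beta/4\},\qquad 1\le a\le r,\quad b\in\mathbb Z,\quad|b|\le12 .
$$

Fix one of these hyperplanes, and choose an intersection point for each of these segments that meets it. Order the points by payoff and scale them by $\eta^{-1/2}$. By (6), they form a spread sequence in an $(r-1)$-dimensional ball of radius $3\beta/\sqrt\eta$. Lemma 3.12 bounds their number by $O(F_{r-1}(3\beta/\sqrt\eta))$.

Summing over the hyperplanes, the families and the values of $\beta$, and using (1), gives $\nu_A(\eta)=O(F_{r-1}(\eta^{-1/2}))$. ∎

**Remark 3.14.** Lemma 3.9 is itself tight. In a staircase, the profiles $\{l,l+1\}$ are $\gamma$-NE, and their payoffs are spaced $\gamma$ apart. Lemmas 3.5 and 3.6 with $M=2$ therefore give games of rank at most $h+1$ with $\nu_A(\gamma)=\Omega(F_h(\gamma^{-1/2}))$.

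## 4 Conclusion

We have determined the worst-case convergence time of fictitious play in two-player potential games of every rank, up to constants in the exponent. Two features per action suffice for exponential slowness, and four suffice for the worst possible behavior. With three features, the exponent falls short of the worst case by a factor of order exactly $\ln^2(1/\epsilon)$.

Our lower bounds start from a particular profile, and they hold for random initialization only in expectation. We leave open whether the same orders can be attained from a constant fraction of the initial profiles, and whether they can be attained by games with no mixed equilibrium besides the pure one.

## References

[1] J. Abernethy, J. Lazarsfeld and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[2] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

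[3] S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the AMS* 117, 1993.

[4] F. Brandt, F. Fischer and P. Harrenstein. On the rate of convergence of fictitious play. *Theory of Computing Systems* 53, 2013.

[5] G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, Wiley, 1951.

[6] C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.

[7] D. Hilbert. Über die stetige Abbildung einer Linie auf ein Flächenstück. *Mathematische Annalen* 38, 1891.

[8] N. H. Kuiper. Double normals of convex bodies. *Israel Journal of Mathematics* 2, 1964.

[9] R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[10] R. McCann, B. Pass and M. Warren. Rectifiability of optimal transportation plans. *Canadian Journal of Mathematics* 64, 2012.

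[11] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 1962.

[12] D. Monderer and L. S. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory* 68, 1996.

[13] I. Panageas, N. Patris, S. Skoulakis and V. Cevher. Exponential lower bounds for fictitious play in potential games. *NeurIPS*, 2023. arXiv:2310.02387.

[14] J. Robinson. An iterative method of solving a game. *Annals of Mathematics* 54, 1951.

[15] B. Swenson and S. Kar. On the exponential rate of convergence of fictitious play in potential games. arXiv:1707.08055, 2017.

[16] Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.

[17] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal* 1, 1935.

[18] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen* 264, 1983.

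## A Proof of Lemma 3.5

For $h=1$, take $z_i=i$. For $h\in\{2,3\}$, we use the recursive pattern of Hilbert's curve [7]. It is given by points $c_1,\dots,c_{2^h}\in\{0,1\}^h$ and $p_0,\dots,p_{2^h}\in\{0,1,2\}^h$, written here as strings of coordinates.

| $h$ | $c_1,\dots,c_{2^h}$ | $p_0,\dots,p_{2^h}$ |
|---|---|---|
| 2 | 00, 01, 11, 10 | 00, 01, 11, 21, 20 |
| 3 | 000, 010, 011, 001, 101, 111, 110, 100 | 000, 010, 011, 012, 112, 212, 211, 210, 200 |

The points $c_l$ are distinct, and consecutive ones are adjacent. For each $l$, the segment $[p_{l-1},p_l]$ is an edge of the cube $c_l+[0,1]^h$.

**Construction.** Put $d_k=\lceil2^{hk/2}\rceil$, $s_0=0$ and $s_k=2s_{k-1}+d_k$. We define lattice paths $H_k\subset[0,s_k]^h$ with unit steps, running from $0$ to $s_ke_1$. The path $H_0$ is a single point.

For $k\ge1$, write $s=s_{k-1}$ and $d=d_k$. In the cube $(s+d)c_l+[0,s]^h$, place a congruent copy of $H_{k-1}$ that runs from $sp_{l-1}+dc_l$ to $sp_l+dc_l$. This is possible because the symmetries of a cube act transitively on its oriented edges. Join copy $l$ to copy $l+1$ by the straight *bridge* of $d$ steps from $sp_l+dc_l$ to $sp_l+dc_{l+1}$. The result is $H_k$.

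The number of steps of $H_k$ is

$$
N_k=(2^h-1)\sum_{j=1}^k2^{h(k-j)}d_j=\Theta(2^{hk}).
$$

In particular, $N_k\le K_0d_k^2$ for an absolute constant $K_0\ge1$. The side length $s_k=\sum_{j=1}^k2^{k-j}d_j$ equals $k2^k$ for $h=2$, and is $\Theta(2^{3k/2})$ for $h=3$. In both cases $N_k=\Theta(F_h(s_k))$ and $s_{k+1}=O(s_k)$ for $k\ge1$.

**Separation.** We show by induction on $k$ that $H_k$ satisfies (S3) with constant $K_0$. Define maps $G$ and $P$ by

$$
G(z)_a=\min\{d,\max\{0,z_a-s\}\}\quad(1\le a\le h),\qquad P(z)=z-G(z).
$$

Both $G(z)_a$ and $P(z)_a$ are nondecreasing functions of the coordinate $z_a$. Hence

$$
|z-z'|^2\ge|P(z)-P(z')|^2+|G(z)-G(z')|^2. \tag{7}
$$

On copy $l$, the map $G/d$ is constant and equal to the vertex $c_l$. On the bridge that follows it, $P$ is constant and $G/d$ runs along the edge $[c_l,c_{l+1}]$. Each piece of $H_k$ thus corresponds to a face of the unit cube.

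Take two points $z,z'$ of the path. If the faces of their pieces are disjoint, these faces are at distance at least $1$. Then (7) gives $|z-z'|^2\ge d^2\ge N_k/K_0$, which suffices.

Otherwise the two faces share a vertex $c_l$, so both points lie on copy $l$ or on its adjacent bridges. Suppose the path between them takes $m_1$ steps on the incoming bridge, $m_0$ steps in the copy, and $m_2$ steps on the outgoing bridge. When both bridges exist, they are orthogonal because $c_{l-1}\ne c_{l+1}$. By (7) and the induction hypothesis,

$$
|z-z'|^2\ge m_0/K_0+m_1^2+m_2^2\ge(m_0+m_1+m_2)/K_0 .
$$

This completes the induction. In particular, $H_k$ visits no point twice.

**Making the path induced.** Scale $H_k$ by $2$ and insert the midpoint of every edge. The new path has distinct points and satisfies (S1).

Two lattice points at distance $1$ have coordinate sums of opposite parity. If both lie on the new path, one is therefore a scaled vertex and the other is a midpoint. The only points of $2\mathbb Z^h$ adjacent to a midpoint are the two ends of its edge. So the two points are consecutive, which proves (S2).

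For (S3), let $i\ne j$ and round both indices down to even numbers. This moves each point by at most $1$. Since $|z_i-z_j|\ge1$, we get

$$
|i-j|\le2+\tfrac{K_0}2\big(|z_i-z_j|+2\big)^2\le\big(2+\tfrac92K_0\big)|z_i-z_j|^2 .
$$

Finally, choose the largest $k$ with $2\sqrt h\,s_k\le R$, and delete the last point of the path. The result is a snake of radius $R$ and odd length $2N_k-1=\Theta(F_h(R))$, with $K=2+\frac92K_0$. ∎

## B Proof of Lemma 3.12

The points of a spread sequence are at mutual distance at least $1$. This settles the case $h=1$.

For $h=2$, let $B(\zeta,s)$ denote the closed disc with center $\zeta$ and radius $s$. Define

$$
\alpha_k=\inf\ 4^{-k}\operatorname{area}\Big(\bigcup_{l=1}^{4^k}B(\zeta_l,2^k)\Big),
$$

where the infimum is over planar spread sequences with $4^k$ terms. Note that $\alpha_0=\pi$.

**Proposition B.1.** *For every $k\ge1$, we have $\alpha_k\ge\frac1{21}\sum_{j=0}^{k-1}\sqrt{\alpha_j}$.*

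*Proof.* Fix a spread sequence with $N=4^k$ terms, and let $W$ be the area of $\bigcup_lB(\zeta_l,2^k)$. Let $V_l$ be the closed Voronoi cell of $\zeta_l$, and put $V_l(s)=V_l\cap B(\zeta_l,s)$. For each $s$, these sets are convex, have disjoint interiors, and have union $\bigcup_lB(\zeta_l,s)$.

**Step 1: two bounds in terms of $W$.** Let $\Lambda(s)$ be the total length of the sets $V_l\cap\partial B(\zeta_l,s)$. Polar coordinates in each cell give

$$
\int_0^{2^k}\Lambda(s)\,ds=W. \tag{8}
$$

For $l\ne m$, put $d_{lm}=|\zeta_l-\zeta_m|$, and let $E_{lm}$ be the length of the possibly empty segment $V_l(2^k)\cap V_m(2^k)$. The triangle with this segment as base and with apex $\zeta_l$ lies in $V_l(2^k)$ and has area $d_{lm}E_{lm}/4$. Over all ordered pairs $(l,m)$, these triangles have disjoint interiors. Hence

$$
\sum_{l<m}d_{lm}E_{lm}\le2W. \tag{9}
$$

**Step 2: isoperimetry at one scale.** Fix $0\le j<k$, put $\beta=2^j$, and let $s\in[\beta,2\beta]$. For each integer $i$ with $1\le i\le N-\beta^2+1$, define

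$$
J_i=[i-4\beta^2,\ i+5\beta^2)\cap\{1,\dots,N\},\qquad U_i=\bigcup_{l\in J_i}V_l(s).
$$

There are at least $3N/4$ such values of $i$.

Suppose that $z\in B(\zeta_m,\beta)$ for some $m\in[i,i+\beta^2)$, and let $\zeta_l$ be a point of the sequence nearest to $z$. Then $|z-\zeta_l|\le\beta$, and $|l-m|\le|\zeta_l-\zeta_m|^2\le4\beta^2$. So $l\in J_i$ and $z\in U_i$.

Thus $U_i$ contains the discs of radius $2^j$ about $4^j$ consecutive terms. These terms form a spread sequence, so $U_i$ has area at least $\alpha_j\beta^2$. By the planar isoperimetric inequality $\text{perimeter}^2\ge4\pi\cdot\text{area}$, its perimeter is at least $3\beta\sqrt{\alpha_j}$.

Up to finitely many points, the boundary of $U_i$ consists of pieces of two kinds.

- *Circular arcs of $V_l(s)$ with $l\in J_i$.* A given $l$ belongs to $J_i$ for at most $9\beta^2$ values of $i$.
- *Segments $V_l(s)\cap V_m(s)$ with exactly one of $l,m$ in $J_i$.* For a given pair, this happens for at most $2|l-m|\le2d_{lm}^2$ values of $i$. The segment has length at most $E_{lm}$, and it is empty unless $d_{lm}\le4\beta$.

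Summing the perimeters over $i$ gives

$$
2N\beta\sqrt{\alpha_j}\le9\beta^2\Lambda(s)+2\sum_{l<m,\ d_{lm}\le4\beta}d_{lm}^2E_{lm}.
$$

Integrate over $s\in[\beta,2\beta]$ and divide by $\beta^2$ to obtain

$$
2N\sqrt{\alpha_j}\le9\int_\beta^{2\beta}\Lambda(s)\,ds+\frac2\beta\sum_{l<m,\ d_{lm}\le4\beta}d_{lm}^2E_{lm}. \tag{10}
$$

**Step 3: summing over scales.** For a fixed pair $l<m$, the sum of $1/\beta$ over the powers of two with $\beta\ge d_{lm}/4$ is at most $8/d_{lm}$. Summing (10) over $j<k$ and applying (8) and (9), we get

$$
2N\sum_{j<k}\sqrt{\alpha_j}\le9W+16\sum_{l<m}d_{lm}E_{lm}\le41\,W .
$$

Taking the infimum over spread sequences proves the proposition. ∎

We now finish the proof of Lemma 3.12. We claim that $\sqrt{\alpha_k}\ge(k+1)/84$ for all $k$. This holds for $k=0$. For $k\ge1$, induction and Proposition B.1 give

$$
\alpha_k\ge\frac1{21}\cdot\frac{k(k+1)}{168}\ge\frac{(k+1)^2}{84^2}.
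$$

Let a spread sequence with $N$ terms lie in a disc of radius $R\ge1$, and choose $k$ with $4^k\le N<4^{k+1}$. Comparing the first and last terms gives $N-1\le4R^2$, so $2^k\le3R$. The discs of radius $2^k$ about the first $4^k$ terms therefore lie in a disc of radius $4R$. Consequently,

$$
\frac{4^k(k+1)^2}{84^2}\le4^k\alpha_k\le16\pi R^2 .
$$

Thus $N(1+\ln N)^2=O(R^2)$. If $N\ge R$, this gives $N=O(F_2(R))$. If $N<R$, the same bound holds because $R\le2F_2(R)$ by (1). ∎
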